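# Unbounded Nesting Admits No Finite Basis of Regular Future Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** On infinite words, one future modality, the strict until, expresses every first-order sentence. We study whether this theorem of Gabbay, Pnueli, Shelah and Stavi extends to the context-free temporal logics used to verify recursive programs. For every total operator precedence matrix, we prove that some finite set of regular (MSO-definable) future modalities is first-order complete if and only if the matrix has bounded nesting depth. In that case LTL is already complete.

For calls and returns, incompleteness persists after adding all regular modalities on the call stack and on the linear order, past ones included. On such words without unmatched returns, four future modalities and one procedure-local past modality are complete.

The separated automata used for probabilistic model checking of future logics do not share this limitation: they accept all operator precedence ω-languages. For full POTL, however, their size must be doubly exponential.

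## 1 Introduction

Specifications of recursive programs often refer to the nesting of calls, returns and exceptions. CaRet [2] and NWTL [1] express such properties on nested words, and POTL [8] on the more general operator precedence (OP) words. The usual benchmark for these logics is first-order (FO) logic. NWTL and POTL are FO-complete, and both use past operators.

**Future Operators.** On flat words the past is dispensable, since future LTL expresses every FO sentence [9]. A context-free counterpart would be useful for probabilistic verification. Pontiggia, Bartocci and Chiari [15] check probabilistic OP automata (pOPA) against the future fragment POTLfχ of POTL. Their algorithm needs *separated* automata, and their tableau loses this property when past operators are added.

This raises two questions. Can finitely many further future operators make the logic FO-complete? And can a different construction give separated automata for all of POTL? The second is left open in [15]. We answer both.

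**Motivating Example.** A deeply nested procedure produces a value in format 1, which is handed back through its callers. A caller whose latest local setting is $a_{ij}$ accepts only format $j$, and converts it to format $i$. A caller with no setting passes the value on unchanged. Does some value reach the top level in format 2?

With past operators, we go to the producer and compare consecutive settings along the stack. A future operator evaluated inside a callee cannot see its caller's setting. With $n$ formats, it seems to need the whole set of formats that the callee offers. We prove that this is so, and that the task cannot be divided among smaller operators, however many are nested.

**Our approach.** We process a formula from the inside out. For each modality, we replace the symbols of a trace by larger patterns. The replacement preserves the property above, but makes the modality take the same values on every copy of a pattern. At the end, the formula is constant on a family of traces on which the property is not. We then embed calls and returns into every precedence matrix of unbounded nesting depth.

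**Related Work.** Alur et al. [1] show that future NWTL is incomplete, and conjecture the same for CaRet, whose probabilistic model checking is studied in [17]. Both statements are special cases of Corollary 3.4. Ley and Benedikt [11] prove incompleteness for forward tree logics built from until operators.

There is no finite future basis for CTL\* [16], or for FO over the reals [10]. The closest result is by Bojańczyk, Straubing and Walukiewicz [5, Theorem 5.5]: FO on forests is not generated by finitely many operators that inspect the subforest of a node. Our modalities may be stronger than FO, and they see the whole continuation of the execution. They may also be interleaved with modalities that pass information down the stack and forward in time.

Our use of indistinguishable patterns is inspired by Bojańczyk and Colcombet [4]. Section 5 combines the theorem of Carton and Michel [6] with the summaries of [3, 12].

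**Contribution.** We prove:

- (a) an exponential lower bound on the size of a single future modality needed for the example, even with all regular linear and stack modalities available (Theorem 3.3);
- (b) completeness with one local past modality, for calls and returns without unmatched returns (Theorem 3.13);
- (c) a polynomial-time characterization of the total matrices that have a finite FO-complete set of regular future modalities (Theorem 4.1);
- (d) that every OP ω-language has a complete separated automaton, with a tight doubly exponential size bound for POTL (Theorems 5.1 and 5.2).

**Organization.** Section 2 fixes the definitions. Section 3 treats calls and returns, Section 4 arbitrary total matrices, and Section 5 separated automata. Section 6 concludes.

## 2 Background

### 2.1 Operator Precedence Words and Chains

Let $\Sigma$ be a finite set of *structural labels*. An *operator precedence matrix* (OPM) $M$ assigns one of $\lessdot,\doteq,\gtrdot$ to each ordered pair of labels. As in [15], all matrices are total. A *word* has positions $1,2,\dots$, each with a structural label and a subset of a finite set $AP$ of propositions. Precedence relations between positions refer to their labels.

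A word is parsed with a stack of positions, initially empty. To read $j$, we pop as long as the top $i$ satisfies $i\gtrdot j$. If the top $i$ then satisfies $i\doteq j$, we replace it by $j$ (a *shift*). Otherwise we push $j$. A stack *cell* is created by a push, survives shifts, and is destroyed by a pop.

The *chain relation* $\chi(i,j)$ holds if a pop made for $j$ *exposes* $i$, that is, leaves $i$ on top. We call $(i,j)$ an *edge*, and the positions strictly between its ends its *body*. We omit the customary position 0 labeled $\#$, whose edges are FO-definable from the others. Three facts follow directly from the parser.

- **(F1)** Whether $\chi(i,j)$ holds depends only on the labels of $i,\dots,j$.
- **(F2)** There are no edges $(i,j)$ and $(i',j')$ with $i<i'<j<j'$.
- **(F3)** When $j$ exposes $i$, the stack is as it was just after reading $i$. Thus deleting or inserting the body changes no other move, and no other edge among the remaining positions.

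**Definition 2.1.** A *nest of depth $d$* consists of edges $(i_k,j_k)$ with $i_1<\dots<i_d<j_d<\dots<j_1$. An OPM has *bounded nesting depth* if there is a bound on the depth of the nests of all its words.

We write $M_0$ for the restriction of the matrix $M_{\mathbf{call}}$ of [15] to $\{\mathbf{call},\mathbf{ret},\mathbf{stm}\}$. In it, $\mathbf{call}\lessdot\mathbf{call}$, $\mathbf{call}\lessdot\mathbf{stm}$ and $\mathbf{call}\doteq\mathbf{ret}$, while $\mathbf{ret}$ and $\mathbf{stm}$ are $\gtrdot$ every label.

Over $M_0$, $\chi(i,j)$ holds iff $i$ is a call and the factor strictly between $i$ and $j$ is nonempty and balanced. So $\chi$ and the usual call-return matching $\mu$ are FO-definable from each other. A call $j<i$ is *open at $i$* if it has no matching return at or before $i$. A *terminating trace* is a word $\mathbf{call}\;y\;\mathbf{ret}\;\mathbf{stm}^\omega$ with $y$ finite and balanced.

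### 2.2 Modalities

**Definition 2.2.** A *regular modality* of arity $k$ is an MSO formula $\theta(x,X_1,\dots,X_k)$ over $<$, $\chi$ and the structural labels. It is:

- *future* if its truth at $i$ always equals its truth at the first position of the suffix starting at $i$;
- *linear* if it does not mention $\chi$;
- *stack* (over $M_0$) if its truth at $i$ is a regular property of the finite word formed by the calls open at $i$ followed by $i$, annotated with $X_1,\dots,X_k$.

All modalities below are regular. Formulas over a set $\mathfrak B$ of modalities are built from labels and propositions by Boolean connectives and applications $\theta(\varphi_1,\dots,\varphi_k)$ with $\theta\in\mathfrak B$. In an application, $X_l$ is the set of positions satisfying $\varphi_l$. A word satisfies a formula if its first position does.

The set $\mathfrak B$ is *FO-complete* if, for every $AP$, each FO sentence over $<$, $\chi$, labels and propositions is equivalent to a formula over $\mathfrak B$. The logic is allowed to express more than FO.

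The operators of POTLfχ are future. Those of CaRet are future or stack. Those of LTL with past are linear.

We use the standard composition facts for *types*, the classes of structures that agree on all sentences of a fixed quantifier rank. There are finitely many types. The type of a concatenation with no edges between its parts is determined by the types of the parts. Enclosing a balanced word in a given matched pair also respects types.

## 3 Calls and Returns

Throughout this section the matrix is $M_0$.

### 3.1 The Index of a Future Modality

We measure a future modality by the number of states needed to evaluate it backwards.

**Definition 3.1.** Let $\theta$ be a future modality of arity $k$. Consider the words, annotated with $k$ bits per position, in which every call is matched. The *index* of $\theta$ is the least size of a set $Q$ admitting a map $s$ from these words to $Q$ such that:

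1. $s(z)$ determines the truth of $\theta$ at the first position of $z$;
2. if $a$ is not a call, then $a$ and $s(z)$ determine $s(az)$;
3. for a call $c$, a return $r$ and a finite balanced $y$, the data $c$, $r$, $s(yrz)$, $s(z)$ determine $s(cyrz)$.

**Lemma 3.2.** *Every regular future modality has finite index.*

*Proof.* Write $\theta$ over $<$ and $\mu$, and use MSO types of a rank sufficient to evaluate it at the first position. Split $z=z_1z_2$ just before its first unmatched return, with $z_2$ empty if there is none. Put $s(z)=(\mathrm{tp}(z_1),\mathrm{tp}(z_2))$.

No $\mu$-edge joins the two parts, so $s(z)$ determines $\mathrm{tp}(z)$. This gives (1). Prepending a statement extends $z_1$, and prepending a return $r$ gives $(\mathrm{tp}(\varepsilon),\mathrm{tp}(rz))$. This gives (2). Finally, $s(cyrz)=(\mathrm{tp}(cyrz_1),\mathrm{tp}(z_2))$, and $\mathrm{tp}(y)$ is the first component of $s(yrz)$. This gives (3). ∎

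**Theorem 3.3.** *For every $n\ge2$ there is an FO sentence $\psi_n$ over $M_0$, without propositions, with the following property. Every formula built from linear modalities, stack modalities, and future modalities of index less than $2^n$ disagrees with $\psi_n$ on some terminating trace.*

The theorem places no bound on the length of the formula or on the size of its linear and stack modalities. With Lemma 3.2 it gives the following.

**Corollary 3.4.** *Over $M_0$, no finite set of regular future modalities is FO-complete, even together with all linear and all stack modalities. In particular, the logic with all operators of POTLfχ, CaRet and LTL with past is not FO-complete.*

We define $\psi_n$ in Section 3.2 and prove the theorem in Section 3.3.

### 3.2 The Sentences $\psi_n$

Let $A=\{a_{ij}\mid 1\le i,j\le n\}$ and $\Delta=A\cup\{p,\langle,\rangle\}$. A *forest* is a finite word over $\Delta$ with balanced brackets. At its top level, it is a sequence of letters of $A$ and *items*. An item is either $p$ or $\langle y\rangle$ for a forest $y$. The *mode* of an item is the last letter of $A$ before it in this sequence, if there is one.

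**Definition 3.5.** The item $p$ has *value* $\{1\}$, and the item $\langle y\rangle$ has value $\mathrm{val}(y)$. An item with no mode contributes its value. An item with mode $a_{ij}$ contributes $\{i\}$ if $j$ belongs to its value, and $\emptyset$ otherwise. The value $\mathrm{val}(x)$ of a forest $x$ is the union of the contributions of its top-level items.

**Example 3.6.** The forest $y=a_{31}\,p\,a_{11}\,p$ has value $\{1,3\}$. So $a_{23}\langle y\rangle$ has value $\{2\}$, while $a_{22}\langle y\rangle$ has value $\emptyset$.

A forest is *dead* if all its top-level items have empty value. It is *null* if, moreover, it has no top-level letter of $A$. Both classes are closed under concatenation. The following operations, applied at any depth, preserve the value of a forest.

- **(R1)** Replace an item by another of the same value, for instance $\langle y\rangle$ by $\langle\langle y\rangle\rangle$.
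- **(R2)** Insert a null forest anywhere.
- **(R3)** Insert a dead forest just before a letter of $A$ or a closing bracket.
- **(R4)** Repeat a letter of $A\cup\{p\}$.

Every word over $\Delta$ is a factor of a null forest. Indeed, complete it to a forest $y$, and take $\langle a_{11}\langle a_{22}\langle y\rangle\rangle\rangle$.

We code $\langle$ by $\mathbf{call}$, $\rangle$ by $\mathbf{ret}$, and the $k$-th letter of $A\cup\{p\}$ by $\mathbf{call}\;\mathbf{stm}^k\;\mathbf{ret}$, where $k\ge1$. This coding can be decoded in FO, and we identify words over $\Delta$ with their codes.

For an occurrence of $p$, list the items that contain it, itself included, from the outermost inwards. Keep those that have a mode. The sentence $\psi_n$ says that, for some occurrence, the resulting list of modes $a_{i_1j_1},\dots,a_{i_rj_r}$ is nonempty and satisfies
$$i_1=2,\qquad j_t=i_{t+1}\quad(1\le t<r),\qquad j_r=1 .$$
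This is first-order, because it only constrains the ends and the consecutive members of a definable list. For every forest $x$,
$$x\,\mathbf{stm}^\omega\models\psi_n\iff 2\in\mathrm{val}(x).$$

### 3.3 Proof of the Lower Bound

**Definition 3.7.** An *encoding* is a map $e(x)=\alpha\,h(x)\,\beta$ on forests, where $\alpha,\beta\in\Delta^*$ and $h:\Delta^*\to\Delta^*$ is a morphism, such that:

- $\alpha\beta$, $h(\langle)\,h(\rangle)$, and $h(d)$ for $d\in A\cup\{p\}$ are forests;
- $\mathrm{val}(e(x))=\mathrm{val}(x)$ for every forest $x$.

We call $h(d)$ the *block* of the symbol $d$. The encoding *freezes* a formula $\varphi$ if there are fixed annotations of $\alpha$, of each block, and of $\beta\,\mathbf{stm}^\omega$ whose concatenation gives the truth values of $\varphi$ along $e(x)\,\mathbf{stm}^\omega$, for every forest $x$.

If $e$ and $e'$ are encodings, so is $e\circ e'$, and it freezes every formula that $e$ freezes. Every encoding freezes the atomic formulas. The formulas frozen by a given encoding are closed under Boolean operations.

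In the next three lemmas, $e(x)=\alpha h(x)\beta$ freezes $\varphi_1,\dots,\varphi_k$, and $\varphi=\theta(\varphi_1,\dots,\varphi_k)$. The words $\alpha$, $h(d)$ and $\beta\,\mathbf{stm}^\omega$ carry the corresponding $k$ bits per position.

**Lemma 3.8.** *If $\theta$ is a stack modality, then $e\circ e'$ freezes $\varphi$ for some encoding $e'$.*

*Proof.* Let $\eta$ be a morphism to a finite monoid that recognizes the regular property defining $\theta$. Let $\kappa_0$ and $\kappa$ list the unmatched calls of $\alpha$ and of $h(\langle)$.

Consider a symbol lying strictly inside $m$ bracket pairs of the input of $e$. At a position of its block, $\theta$ reads a word $\kappa_0\kappa^m\lambda$, where $\lambda$ depends only on the symbol and the offset in the block. At each position of $\alpha$ and $\beta\,\mathbf{stm}^\omega$, it reads a fixed word.

Choose $\pi\ge1$ with $\eta(\kappa)^\pi$ idempotent. Let $\sigma$ repeat each bracket $\pi$ times and fix the other letters. Put $e'(x)=\langle^\pi\,\sigma(x)\,\rangle^\pi$, which is an encoding by (R1).

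In $e'(x)$, a symbol of $\sigma(d)$ lies inside $\pi(m+1)+c$ pairs, where $m\ge0$ and $c\ge 0$ is determined by its place in $\sigma(d)$. The element $\eta(\kappa)^{\pi(m+1)+c}$ does not depend on $m$. The outer brackets of $e'(x)$ lie at fixed depths. Hence $\varphi$ is frozen. ∎

**Lemma 3.9.** *If $\theta$ is linear, then $e\circ e'$ freezes $\varphi$ for some encoding $e'$.*

*Proof.* Let $\eta(y)$ be the MSO type over $<$ of the annotated word $h(y)$, at a rank sufficient for $\theta$. Then $\eta$ is a morphism from $\Delta^*$ onto a finite monoid $S$.

For an input $y_1dy_2$ of $e$, the values of $\varphi$ on the block of $d$ are determined by $\eta(y_1)$, $d$ and $\eta(y_2)$. Its values on $\alpha$ and $\beta\,\mathbf{stm}^\omega$ are determined by the image of the whole input.

Choose $\pi\ge1$ such that all $\pi$-th powers in $S$ are idempotent. Every word is a factor of a null forest, so some null forest $z_0$ is mapped into the minimal ideal of $S$. Let $z=z_0^\pi$ and $g=\eta(z)$. Since $g$ is an idempotent of the minimal ideal, $gSg$ is a group with identity $g$. Define
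$$\sigma(d)=(z\,d\,z)^\pi\quad(d\in\Delta),\qquad e'(x)=z\,\sigma(x)\,z .$$
This is an encoding by (R1), (R2) and (R4). Each $\eta(\sigma(d))$ is an idempotent of $gSg$, so it equals $g$.

Thus every factor $\sigma(d)$ of $e'(x)$ is preceded and followed by words with image $g$. The words $z\sigma(x)$, $\sigma(x)z$ and $e'(x)$ also have image $g$. All the data that determine $\varphi$ are therefore independent of $x$ and of the occurrence of $d$. ∎

The future case is the central one. We look for a state that every block preserves. A block that carries no value can be padded until it restores this state. For $p$, we use a valuable item that the modality confuses with a worthless one.

**Lemma 3.10.** *If $\theta$ is future and has index less than $2^n$, then $e\circ e'$ freezes $\varphi$ for some encoding $e'$.*

*Proof.* Take $s$ and $Q$ from Definition 3.1, and fix total functions witnessing (2) and (3). The *state* at a point of a word is the value of $s$ on the suffix starting there.

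*The backward action.* For $d\ne\langle$, the block $h(d)$ has no unmatched call. So the state $q$ after it determines all states in it. We write $d\cdot q$ for the state before it.

The states in a block $h(\langle)$ are determined by the state $q'$ after it and the state $q$ after the matching block $h(\rangle)$. We write $f(q',q)$ for the state before it. The rules
$$\varepsilon\cdot q=q,\qquad (yy')\cdot q=y\cdot(y'\cdot q),\qquad \langle y\rangle\cdot q=f\bigl(y\cdot(\,\rangle\cdot q),\,q\bigr)$$
extend the notation to all products of forests and closing brackets. Let $q_0=s(\beta\,\mathbf{stm}^\omega)$.

*A stable state.* Call $q$ *recurrent* if both of the following hold:

- for every dead $y$, there is a dead $y'$ with $y'y\cdot q=q$;
- for every null $y$, there is a null $y'$ with $y'y\cdot q=q$.

From any state, some dead forest leads to a recurrent state. First move to a bottom strongly connected component for the action of dead forests. Then move within it to a bottom component for the action of null forests.

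Choose dead forests $y_0,y_1,\dots$ so that each $q_{t+1}=(y_t\,\rangle)\cdot q_t$ is recurrent. There are $1\le l<m$ with $q_l=q_m$. Call this state $q$, and put
$$R_0=y_{l-1}\,\rangle\cdots y_0\,\rangle,\qquad R=y_{m-1}\,\rangle\cdots y_l\,\rangle,\qquad L_0=\langle^{\,l},\qquad L=\langle^{\,m-l}.$$
Then $R_0\cdot q_0=q$ and $R\cdot q=q$.

For a forest $x$, write $[x]=LxR$. By (R1) and (R3), both $[x]$ and $L_0xR_0$ are single items of value $\mathrm{val}(x)$. Since $R\cdot q=q$,
$$[x]\cdot q\ \text{ depends only on }\ x\cdot q. \tag{$*$}$$

*The substitution.* We define $\sigma$ on the three kinds of symbols.

- A letter $a\in A$ is a dead forest. Choose a dead $y_a$ with $y_aa\cdot q=q$, and put $\sigma(a)=y_aa$.
- The forest $[\varepsilon]$ is null. Choose a null $y$ with $y[\varepsilon]\cdot q=q$, and put $\sigma(\langle)=yL$ and $\sigma(\rangle)=R$. By $(*)$, $x\cdot q=q$ implies $y[x]\cdot q=q$.
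- For $C\subseteq\{1,\dots,n\}$, the forest $x_C=\prod_{j\in C}(a_{j1}\,p)$ has value $C$. As $|Q|<2^n$, there are $C\ne C'$ with $x_C\cdot q=x_{C'}\cdot q$. By symmetry we may assume there is $j\in C\setminus C'$. Put
$$P=[\,a_{1j}\,[x_C]\,],\qquad P'=[\,a_{1j}\,[x_{C'}]\,].$$
The item $P$ has value $\{1\}$, and $P'$ is null. Two applications of $(*)$ give $P\cdot q=P'\cdot q$. Choose a null $y'$ with $y'P'\cdot q=q$, and put $\sigma(p)=y'P$. Then $\sigma(p)\cdot q=q$.

By (R1)–(R3), $e'(x)=L_0\,\sigma(x)\,R_0$ is an encoding. By induction on forests, $\sigma(x)\cdot q=q$ for every $x$.

Together with $R_0\cdot q_0=q$ and $R\cdot q=q$, this shows that the state is $q$ at both ends of every block of $e\circ e'$. Hence the states inside each block depend only on its symbol. The suffix $h(R_0)\beta\,\mathbf{stm}^\omega$ is fixed. The states in the prefix $\alpha h(L_0)$ are determined by $q$ and by that suffix. States determine the truth of $\varphi$, so $\varphi$ is frozen. ∎

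*Proof of Theorem 3.3.* Start from the encoding $x\mapsto\langle x\rangle$. Apply Lemmas 3.8–3.10 to the modal subformulas of the given formula, innermost first. We obtain an encoding $e$ that freezes the formula.

Every $e(x)\,\mathbf{stm}^\omega$ is a terminating trace whose first position lies in the fixed prefix of $e$. So the formula has the same truth value on all these traces. But $\psi_n$ holds for $x=a_{21}p$ and fails for $x=\varepsilon$. ∎

**Remark 3.11.** The bound is tight up to squaring. Linear modalities decode the letters, after which one future modality of index at most $4^n$ computes the value. Its state $(U,V)$ describes the rest of the current bracket level: $U$ collects the values of the items before the next letter of $A$, and $V$ the contributions of the later items.

**Remark 3.12.** Asking only for almost-sure equivalence does not help. Take the pOPA [15] with four states labeled $\mathbf{call}$ (initial), $\mathbf{ret}$, $\mathbf{stm}$ and $\mathbf{stm}$. The last state is absorbing, the others choose their push and shift successors uniformly, and pops keep the state. Every terminating trace has positive probability. So each formula of Theorem 3.3 disagrees with $\psi_n$ with positive probability on this one model.

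### 3.4 One Local Past Modality Suffices

Given a step relation, its *strict until* with arguments $\varphi,\psi$ holds at $i$ if some path of at least one step from $i$ ends in $\psi$ and satisfies $\varphi$ at all intermediate positions. We use five step relations.

- $\mathcal U$ steps to the successor.
- $\mathcal U^a$ steps from a call to its matching return, and from a non-call to its successor unless that is a return.
- $\mathcal U^\downarrow$ steps from a call to any call or statement whose innermost open call it is.
- $\mathcal U^\uparrow$ steps from $i$ to the first later return that is unmatched in the suffix starting at $i$.
- $\mathcal S^a$ follows the steps of $\mathcal U^a$ backwards.

The first four modalities are future. The last never leaves the current procedure invocation.

**Theorem 3.13.** *On words over $M_0$ without unmatched returns, these five modalities express every FO sentence.*

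*Proof.* Cut the word into finite factors: the maximal matched pairs with their contents, and the remaining single positions. No $\mu$-edge joins two factors. By composition, an FO sentence is equivalent to an FO sentence over $<$ about the sequence of FO types of the factors. By [9], the latter is equivalent to a formula using only strict until.

Let $\mathit{in}=\top\,\mathcal U^\uparrow\,\top$. Factors start exactly where $\neg\mathbf{ret}\wedge\neg\mathit{in}$ holds, and $\mathcal U$ can be relativized to these positions. It remains to define each factor type at the start of its factor.

A factor is a finite ordered tree whose nodes are its calls and statements. We attach the propositions of a return to its call, from which $\mathcal U^a$ can read them. Marx [14] proves that every FO property of a node of such a tree is expressible with the four strict untils along child, parent, next-sibling and previous-sibling steps.

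Put $Y\varphi=\bot\,\mathcal S^a\,\varphi$, which at a return evaluates $\varphi$ at the matching call. We translate the four untils, respectively, by
$$\varphi\,\mathcal U^\downarrow\psi,\qquad (Y\varphi)\,\mathcal U^\uparrow(Y\psi),$$
$$\mathit{in}\wedge\bigl((\mathbf{ret}\vee\varphi)\,\mathcal U^a(\neg\mathbf{ret}\wedge\psi)\bigr),\qquad \mathit{in}\wedge\bigl((\mathbf{ret}\vee\varphi)\,\mathcal S^a(\neg\mathbf{ret}\wedge\psi)\bigr).$$
The second is correct because $\mathcal U^\uparrow$ visits exactly the returns of the ancestors within the factor. The conjunct $\mathit{in}$ ensures that the root of a factor has no siblings. ∎

## 4 Arbitrary Precedence Matrices

We now show that a finite future basis exists only when the chain relation adds nothing to the linear order.

**Theorem 4.1.** *For a total OPM $M$ on $\Sigma$, the following are equivalent.*

1. *Some finite set of regular future modalities is FO-complete.*
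2. *No word has a nest of depth $2|\Sigma|^2+2$.*
3. *$M$ has bounded nesting depth.*
4. *$\chi$ is FO-definable from $<$ and the structural labels.*
5. *The linear strict until alone is FO-complete.*

*These conditions are decidable in polynomial time.*

The implications (2)⇒(3) and (5)⇒(1) are immediate, and (4)⇒(5) is the theorem of [9]. We prove (3)⇒(4) in Section 4.1 and (1)⇒(2) in Section 4.2.

To decide (2), put $D=2|\Sigma|^2+2$. A pushdown automaton runs the parser and marks $D$ positions, in order, with $1,\dots,D$. It then checks that distinct positions expose them in reverse order. Its size is polynomial, and its language is empty iff (2) holds.

### 4.1 Bounded Nesting

**Lemma 4.2.** *If $M$ has bounded nesting depth, then $\chi$ is FO-definable from $<$ and the structural labels.*

*Proof.* The *height* of an edge is the greatest depth of a nest in which it is outermost. We build formulas $\chi_d$ that define only edges, and that include all edges of height at most $d$. Let $\chi_0$ be false.

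Given $i+1<j$, call $k$ *covered* if $\chi_d(i',j')$ holds for some $i<i'<k<j'<j$. Let $y$ be the sequence of uncovered positions strictly between $i$ and $j$. It is nonempty and FO-definable.

By (F2), the covered positions form disjoint maximal bodies whose ends are uncovered. By (F3), $\chi(i,j)$ holds in the original word iff it holds in $i\,y\,j$.

Let $\chi_{d+1}(i,j)$ state that $i+1<j$ and that the following hold, where $\lessdot$ and $\gtrdot$ inside $y$ refer to consecutive members:

- no $\gtrdot$ comes after a $\lessdot$;
- $i\lessdot k$ whenever $k$ is first in $y$ or directly follows a $\gtrdot$;
- $k\gtrdot j$ whenever $k$ is last in $y$ or directly precedes a $\lessdot$.

Assume the first condition. Then the second says exactly that $i$ stays on the stack while $y$ is read. The third says that $j$ pops everything then lying above $i$. So, given the first condition, the other two are equivalent to $\chi(i,j)$.

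Finally, let $(i,j)$ be an edge of height at most $d+1$. If the first condition failed, $y$ would contain consecutive relations $\lessdot\,\doteq\cdots\doteq\,\gtrdot$. By (F3), this gives an edge of the original word strictly inside $(i,j)$, whose body has an uncovered position. That edge has height at most $d$, a contradiction.

Hence $\chi_d$ defines $\chi$ for large enough $d$. ∎

### 4.2 Unbounded Nesting

For labels $b,\ell$, a *$(b,\ell)$-unit* is a finite word that starts with $b$ and, when parsed from the empty stack, has two properties:

- its bottom cell is never popped;
- every position left on the stack at the end is $\gtrdot\ell$.

**Lemma 4.3.** *If (2) fails, there are labels $b,\ell,t$ and nonempty words $u,v$ such that $uv$ is a $(b,\ell)$-unit, $u$ ends with $t$, $v$ starts with $\ell$, and $t\lessdot b$.*

*Proof.* Take a nest $(i_k,j_k)_{k\le D}$ in a word $w$. Just after $i_D$ is read, all of $i_1,\dots,i_D$ are on the stack. For $k<D$, consider the cell directly above $i_k$ at that moment. Let $b_k$ be the position that pushed it, and $c_k$ the position that pops it. Then
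$$i_k<b_k\le i_{k+1},\qquad j_{k+1}\le c_k\le j_k,\qquad i_k\lessdot b_k,\qquad \chi(i_k,c_k).$$
Moreover, $w[b_k..c_k-1]$ is a unit for the labels of $b_k$ and $c_k$.

There are $|\Sigma|^2+1$ odd indices below $D$. So two of them, $k<k'$, give the same pair of labels $(b,\ell)$. We have $b_k\le i_{k'}$ and $c_{k'}\le j_{k'}<j_{k+1}\le c_k$. Put
$$u=w[b_k..i_{k'}],\qquad v=w[c_{k'}..c_k-1].$$
The word $uv$ is obtained from a unit by deleting the body of $(i_{k'},c_{k'})$, so it is a unit by (F3). Let $t$ be the label of $i_{k'}$. ∎

Fix these data. Suppose a sequence of units is read when the stack is empty or has $t$ on top. Since $t\lessdot b$, the first letter of a unit can pop or replace only positions left by earlier units. The rest of that unit is then parsed as if from the empty stack. By induction, the original stack is untouched, and after each unit all positions above it are $\gtrdot\ell$.

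So a nonempty product $y$ of units is a body between $t$ and $\ell$. By (F3), $uyv$ is again a unit. Define
$$H(\mathbf{call})=u,\qquad H(\mathbf{ret})=v,\qquad H(\mathbf{stm})=uv .$$
Then $H$ maps balanced words to products of units. We use three propositions to mark the last letter of $H(\mathbf{call})$ and the first letters of $H(\mathbf{ret})$ and $H(\mathbf{stm})$.

**Lemma 4.4.** *Uniformly for terminating traces $w$:*

- *(i) for fixed offsets, whether $\chi$ joins these offsets in the images of positions $i\le j$ of $w$ is FO-definable in the suffix of $w$ starting at $i$;*
- *(ii) a call and a return of $w$ match iff their marks in $H(w)$ are adjacent, in this order, or joined by $\chi$.*

*Proof.* A *node* of $w$ is a statement or a matched pair. It *owns* the $|uv|$ positions in the images of its letters. After its image is read, it leaves on the stack a fixed list $\rho$ of owned offsets, namely those left by $uv$. By the preceding discussion, the edges of $H(w)$ are exactly the following.

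1. *Within a node:* the edges of $uv$, and, if the node has a child, the edge from the end of $u$ to the start of $v$.
2. *Into the first letter of a node that has a previous sibling.* This letter pops a fixed top part of that sibling's $\rho$, exposing fixed offsets. If this part is all of $\rho$, then no earlier sibling has left anything either. In that case the letter also exposes the end of the parent's $u$, when there is a parent.
3. *From a child into the first letter of its parent's $v$.* For the last child, the left ends are all of $\rho$ except its top. For any other child, they are the fixed part of $\rho$ that the next sibling neither popped nor replaced.

Each case is described by fixed offsets and by the relations "same node", "consecutive siblings", "child", "first child" and "last child". These can be tested using only positions of $w$ from $i$ onwards. This proves (i).

The last offset of $u$ is not in $\rho$. Otherwise $t\gtrdot\ell$, and the first letter of $v$ would have popped it. So only case 1 joins a call mark to a return mark, which proves (ii). ∎

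*Proof of (1)⇒(2).* Suppose (2) fails and $\mathfrak B$ is a finite FO-complete set of future modalities over $M$. Represent a position of $H(w)$ by a position of $w$ and an offset, and a set of positions by $|uv|$ sets.

By Lemma 4.4(i), the evaluation of $\theta\in\mathfrak B$ at a given offset of the image of $i$ is an MSO property of the suffix of $w$ starting at $i$. So each $\theta$ of arity $k$ and each offset give a future modality over $M_0$ of arity $k|uv|$. Let $\mathfrak B'$ be the finite set of these modalities.

By induction, for every formula over $\mathfrak B$ and every offset, there is a formula over $\mathfrak B'$ that gives its truth at that offset of each image.

By Lemma 4.4(ii), each $\psi_n$ has an FO translation that holds in $H(w)$ iff $w\models\psi_n$. This translation is expressible over $\mathfrak B$. So on terminating traces every $\psi_n$ is expressible over $\mathfrak B'$, which does not depend on $n$. This contradicts Lemma 3.2 and Theorem 3.3. ∎

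## 5 Separated Automata

An *OP Büchi automaton* (ωOPBA) [13] has states $Q$, initial states $I$, final states $F$, and push, shift and pop transitions. Its moves follow the parser of Section 2.1. A push stores the current state in the new cell, and a shift changes only the letter of the top cell. A pop transition $(q,r,q')$ leads from $q$ to $q'$ if the removed cell stores $r$.

A run is *final* if it visits $F$ infinitely often. Let $L(q,\gamma)$ be the set of words having a final run from state $q$, with top stack symbol $\gamma$, in which that cell is never popped. The empty stack is written $\gamma=\bot$ and has letter $\#$.

Following [15], the automaton is *separated* if $L(q,\gamma)$ and $L(q',\gamma')$ are disjoint whenever $q\ne q'$ and $\gamma,\gamma'$ have the same letter. It is *complete* if every word has a final run.

**Theorem 5.1.** *Every ωOPBA with $n$ states is equivalent to a complete separated ωOPBA with $2^{O(n^2)}$ states.*

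*Proof.* Fix a top letter $b$ and a word $w$ on which that cell is never popped. The kinds of the moves depend only on $b$ and $w$. They split uniquely into *steps*: a shift on a cell that is never popped, a push that is never popped, or a maximal segment from a push to the corresponding pop.

The *summary* of such a segment is the set of triples $(q,f,q')\in Q\times\{0,1\}\times Q$ such that some run on it leads from $q$ to $q'$, with $f$ recording whether it enters $F$. Summaries compose as relations, taking the disjunction of the flags. Let $P_a$ and $S_a$ be the summaries of a single push and a single shift of $a$. Put
$$\mathrm{cl}(R)=\{(q,\ f\vee[q''\in F],\ q'')\mid (q,f,q')\in R,\ (q',q,q'')\text{ a pop transition}\}.$$

Let $\tau(b,w)$ be the sequence of the summaries of the steps. A flat Büchi automaton with states $Q\times\{0,1\}$ accepts $\tau(\#,w)$ iff the given automaton accepts $w$.

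Carton and Michel [6] prove that every Büchi automaton with $N$ states is equivalent to one with $2^{O(N\log N)}$ states in which every word has exactly one final run, counting runs from all states. Apply this to obtain an automaton $\mathcal C$.

The new ωOPBA has the states of $\mathcal C$, called *outer*, and all subsets of $Q\times\{0,1\}\times Q$, called *inner*. Its initial and final states are those of $\mathcal C$. Its transitions are as follows.

- From an outer state, a push or shift of $a$ may follow a transition of $\mathcal C$ on $P_a$ or $S_a$, respectively.
- From any state, a push of $a$ may lead to the inner state $P_a$.
- From an inner state $R$, a shift of $a$ leads to $RS_a$.
- From an inner state $R$, a pop leads to $R'\,\mathrm{cl}(R)$ if the stored state $R'$ is inner. If the stored state is outer, the pop follows a transition of $\mathcal C$ from that state on $\mathrm{cl}(R)$.

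There are no pops from outer states.

Consider a final run on $w$ from top letter $b$. A run that starts in an inner state, or enters one by a push that is never popped, stays inner forever. So neither happens. If a push enters an outer state, then the state is outer whenever its cell is on top, so the cell cannot be popped.

Thus the run is outer exactly between steps. Inside a step it computes the summary deterministically. Final runs on $w$ therefore correspond bijectively to final runs of $\mathcal C$ on $\tau(b,w)$, with the same starting state. There is exactly one such run. This gives separation and completeness, and the case $b=\#$ gives equivalence. ∎

**Theorem 5.2.** *Every POTL formula $\varphi$ has a complete separated ωOPBA with $2^{2^{O(|\varphi|)}}$ states. Over $M_0$, there are POTL formulas of length $O(m)$ for which every separated ωOPBA has at least $2^{2^m}-1$ states.*

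*Proof.* For the upper bound, apply Theorem 5.1 to the ωOPBA with $2^{O(|\varphi|)}$ states from [7].

The lower bound is a standard counting argument. On words consisting only of statements, the upward next, back, until and since of POTL act as those of LTL. With $\ominus^u$ denoting upward back, the formula
$$\bigcirc^u\Bigl(\top\ \mathcal U^u_\chi\ \bigwedge_{k=1}^m\bigl(p_k\leftrightarrow \top\,\mathcal S^u_\chi\,(p_k\wedge\neg\ominus^u\top)\bigr)\Bigr)$$
says on these words that a later position repeats the first valuation of $p_1,\dots,p_m$.

For each nonempty set $V$ of valuations, choose a word $w_V$ of statements with exactly those valuations. For $a\in V$, an accepting run on $aw_V$ makes a push and a pop, and reaches a state $q$ with $w_V\in L(q,\bot)$. By separation, this state depends only on $V$. Call it $q_V$.

Suppose $q_V=q_{V'}$ and $a\in V\setminus V'$. The same two moves, followed by a final run on $w_{V'}$, accept $aw_{V'}$, which violates the formula. So the $2^{2^m}-1$ states $q_V$ are distinct. ∎

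## 6 Conclusion

For total precedence matrices, finitely many regular future modalities are FO-complete exactly when LTL already is. For calls and returns, stack inspection and linear past operators do not close the gap. One procedure-local since does, on words without unmatched returns.

For the method of [15], this means that no finite extension of POTLfχ by regular future operators reaches POTL over $M_{\mathbf{call}}$. Separated automata do reach POTL, but at doubly exponential size. The latter bound concerns the size of these automata, and is not a lower bound on the complexity of model checking.

We have not treated partial matrices. Section 4.2 uses totality when it concatenates units.
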